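# SECOND-ORDER CONVERGENCE OF A VARIATIONAL FINITE ELEMENT METHOD FOR NONDEGENERATE HAMILTON–JACOBI EQUATIONS WITH SMOOTH DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A convex Hamilton–Jacobi equation can be approximated by maximizing the integral over finite element subsolutions lying below the boundary datum. We prove that, with elements of degree at least two, this method has order $2$ in $L^1$ and order $1/2$ in $H^1$, on all shape-regular meshes and in every dimension $N\ge2$. The Hamiltonian is smooth and uniformly convex, the boundary datum is the trace of a smooth strict subsolution, and the domain is smooth or has convex corners. Nothing is assumed about the singular set of the solution. Both orders are optimal. After $\ell$ steps, the averaged augmented Lagrangian iterates have $L^1$ error $O(h^2+1/\ell)$. For degenerate Eikonal equations we obtain no rate, but we identify the limit of the method and show that it can differ from the maximal subsolution.

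## 1. INTRODUCTION

**1.1. Motivation and related works.** We study the accuracy with which the viscosity solution of

$$H(x,\nabla u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega \tag{1.1}$$

can be computed on a mesh of size $h$ that is not adapted to its singularities. Here $\Omega\subset\mathbb R^N$ is bounded and $H$ is convex in the gradient. The model case is the Eikonal equation $|\nabla u|=f$. Even for smooth data $u$ has kinks, and piecewise polynomials then cannot in general approximate it better than $h^2$ in $L^1$. The question is whether a finite element method attains this order.

Ennaji, Igbida and Nguyen [11] characterized the maximal subsolution of (1.1) as the subsolution with the largest integral. They discretized this convex problem by continuous finite elements and solved it with the augmented Lagrangian algorithm ALG2. In their experiments with quadratic elements the error decreases faster than $h$ despite the kinks, but they give no error estimate. Related methods appear in [4, 10]. The closest error analysis we know is due to Générau, Oudet and Velichkov [15], who obtain order $1/2$ in $L^1$ for linear elements and a regularized distance problem on surfaces.

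For other schemes, the classical result is the order $1/2$ in $L^\infty$ of monotone methods, due to Crandall and Lions [9]. For convex Hamiltonians, Lin and Tadmor [21] proved order one in $L^1$ for Godunov-type schemes, and Basti and Camilli [2] recently did so for monotone finite difference and semi-Lagrangian schemes. Among higher-order methods, convergence is known for the $L^1$-minimization of Guermond and Popov [16], for filtered schemes [5, 23], and for semi-Lagrangian schemes with long time steps [3, 12]. We know of no published second-order estimate for a finite element or finite difference method that holds across an arbitrary singular set.

**1.2. Main contributions.** Let $X_h$ be the space of continuous piecewise polynomials of degree $k$. We consider

$$\max_{v\in\mathcal K_h}\int_\Omega v\,dx,\qquad \mathcal K_h=\{v\in X_h:\ H(x,\nabla v)\le0\text{ a.e. in }\Omega,\ v\le g\text{ on }\partial\Omega\}. \tag{1.2}$$

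This is the discrete problem of [11, Section 4.2], except that the boundary condition is an inequality. The change does not affect the continuous problem, and it allows unfitted meshes.

Suppose that $H$ is smooth and uniformly convex, that $g$ is a smooth strict subsolution, and that $\Omega$ is smooth or has convex corners, in the sense of (H1)–(H3) below. Our main result, Theorem 4.8, states that for $k\ge2$ every solution $u_h$ of (1.2) satisfies

$$\|u-u_h\|_{L^1(\Omega)}\le Ch^2,\qquad \|\nabla u-\nabla u_h\|_{L^2(\Omega)}\le Ch^{1/2}. \tag{1.3}$$

The method has no limiter and no artificial viscosity. No genericity is required, so conjugate points of any multiplicity and arbitrarily weak kinks are allowed. Neither exponent can be improved, whatever $k$ is. Under the same assumptions, Theorem 4.12 bounds the $L^1$ error of the averaged ALG2 iterates by $C(h^2+1/\ell)$, with $C$ independent of $h$.

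Since all elements of $\mathcal K_h$ lie below $u$, the task is to find one that is $O(h^2)$-close to $u$. Quadratic interpolation changes the gradient of a function $v$ by about $h^2|D^3v|$. We therefore look for $v$ with

$$H(x,\nabla v)+c\,\varepsilon^2|D^3v|\le\varepsilon^2,\qquad \|u-v\|_{L^1}\le C\varepsilon^2, \tag{1.4}$$

where $\varepsilon$ is a large multiple of $h$. The existence of such a function (Theorem 3.5) is the core of the paper. The difficulty is that $D^3u$ blows up at conjugate points.

We write $u=\min_yS(\cdot,y)$ for a smooth family of solutions. The familiar soft minimum $-\varepsilon\log\int e^{-S/\varepsilon}dy$ (see e.g. [19, 24]) is at best first-order accurate, because of the prefactor in Laplace's method. We replace the integral by a *sum over the nondegenerate local minimizers* of $S(x,\cdot)$, which has no prefactor. When a local minimizer is about to degenerate, its term is switched off and an integral concentrated near the conjugate points takes over. The estimates behind this construction are related to the finiteness of the measure of the cut locus [18, 20], but we prove them directly.

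Our assumptions imply that the Aubry set is empty, whereas [11] allows degenerate equations. Some restriction is necessary even for convergence. For $|\nabla u|=f$ with $f\ge0$ continuous and $g=0$, Proposition 5.14 identifies the limit of (1.2). It is the maximal subsolution when $N=2$ and $f$ is Lipschitz, but not for every continuous $f$. Rates in the degenerate case are not addressed, nor are point sources and re-entrant corners.

**1.3. Plan of the paper.** Section 2 constructs the family $S$ and studies its critical points. Section 3 solves (1.4). Section 4 contains the error estimates. Section 5 treats optimality and the degenerate case.

## 2. GENERATING FAMILIES FOR HAMILTON–JACOBI EQUATIONS

**2.1. Preliminaries.** Let $N\ge2$ and $n=N-1$. In Sections 2–4 we assume:

- **(H1)** $H\in C^\infty(\mathbb R^N\times\mathbb R^N)$ and $2\theta I\le D_p^2H\le\theta^{-1}I$ for some $\theta>0$.
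- **(H2)** $g\in C^\infty(\mathbb R^N)$ and $H(x,\nabla g(x))<0$ on $\overline\Omega$.
- **(H3)** $\Omega$ is a Lipschitz domain and is the intersection of finitely many bounded open sets $\Omega_i$ with $C^\infty$ boundaries. For $i\ne j$, the outer unit normals of $\Omega_i$ and $\Omega_j$ differ at each point of $\overline\Omega\cap\partial\Omega_i\cap\partial\Omega_j$.

Smooth bounded domains and convex polytopes satisfy (H3). Problem (1.2) depends on $H$ only through the sets $Z(x)=\{p:H(x,p)\le0\}$. Thus the anisotropic Eikonal equation with smooth positive coefficients is covered by taking $H=p\cdot M(x)p-f(x)^2$.

The constants $c,C>0$ depend only on $H,g,\Omega$ and, in Section 4, on the shape regularity of the mesh. We write $|D^jw|=\sup_{|e|=1}|\partial_e^jw|$.

Replacing $H$ by $H(x,p+\nabla g(x))$, we assume in the proofs that $g=0$. The effect of this change on $X_h$ is dealt with in Proposition 4.9. Interpolating between $H$ and $|p|^2-1$ by a cutoff in $x$, we also assume that $H(x,0)<0$ everywhere and that $H=|p|^2-1$ for large $|x|$.

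The support function of $Z(x)$ is then a smooth, complete Finsler metric, whose distance we denote by $d$. Its geodesics are the reparametrized projections of the Hamiltonian trajectories in $\{H=0\}$. The function

$$u(x)=\min_{y\in\partial\Omega}d(y,x)$$

is the viscosity solution of (1.1). It is also the largest Lipschitz function with $\nabla u\in Z(x)$ a.e. and $u\le0$ on $\partial\Omega$ (see [11, 22]).

We use the following standard fact [1, 20]. Suppose that a minimizing geodesic from $y$ to $x\ne y$ can be prolonged beyond $y$ and remain minimizing. Then its endpoints are not conjugate, pairs near $(y,x)$ are joined by a unique minimizing geodesic, $d$ is smooth near $(y,x)$, and $\nabla_xd$ is the final momentum of that geodesic.

For a closed, possibly disconnected Riemannian manifold $Y$, we denote by $d_Y$ its distance, set equal to $1$ between different components.

**Proposition 2.1.** *There are a closed Riemannian manifold $Y$ of dimension $n$ and a function $S\in C^\infty(\mathbb R^N\times Y)$, constant outside a compact set, such that $u=\min_YS(\cdot,y)$ on $\overline\Omega$. Extend $u$ to $\mathbb R^N$ by this formula and set $G=S-u$. There are $\kappa>0$ and a bounded open set $O\supset\overline\Omega$ such that, on $W=\{(x,y)\in O\times Y:G<\kappa\}$,*

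$$H(x,\nabla_xS)=0,\qquad|\partial_\xi\nabla_xS|\ge c|\xi|,\qquad|\nabla_xS(x,y)-\nabla_xS(x,y')|\ge c\,d_Y(y,y') \tag{2.5}$$

*for all $\xi\in T_yY$ and all $y'$ with $(x,y')\in W$.*

*Proof.* Let $\delta_i(x)=\min_{z\in\partial\Omega_i}d(z,x)$ in $\Omega_i$ and $\delta_i(x)=-\min_{z\in\partial\Omega_i}d(x,z)$ outside. Then $\delta_i(x')-\delta_i(x)\le d(x,x')$, and $u=\min_i\delta_i$ on $\overline\Omega$. For small $\tau>0$, the method of characteristics shows that $\delta_i$ is smooth in $\{|\delta_i|<3\tau\}$. This set is foliated by the geodesics that enter $\Omega_i$ with normal momentum, and $\delta_i$ grows at unit rate along them.

Let $Y$ be the disjoint union of the hypersurfaces $Y_i=\{\delta_i=-\tau\}$, and let $S_0(x,y)=d(y,x)-\tau$. On $\overline\Omega$ we have $\delta_i=\min_{Y_i}S_0$, hence $u=\min_YS_0$. Consider the compact set $\mathcal M=\{(x,y)\in\overline\Omega\times Y:S_0(x,y)=u(x)\}$.

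Let $(x,y)\in\mathcal M$ with $y\in Y_i$. Precede a minimizing geodesic from $y$ to $x$ by the normal geodesic that reaches $y$ from $\{\delta_i=-2\tau\}$. The length of the resulting curve equals the increment of $\delta_i$, so it is a minimizing geodesic. Hence $S_0$ is smooth near $(x,y)$ and solves $H(x,\nabla_xS_0)=0$ there.

One recovers $y$ by following the geodesic with final momentum $\nabla_xS_0$ backwards from $x$ for a length $S_0+\tau$. So $y\mapsto(\nabla_xS_0,S_0)$ is an immersion. Since $\nabla_yS_0=0$ on $\mathcal M$, the map $y\mapsto\nabla_xS_0$ is an immersion at the points of $\mathcal M$.

Suppose that $(x,y')\in\mathcal M$, with $y'\in Y_j$, gives the same momentum. Then the two geodesics coincide, and they cross $\partial\Omega_i$ and $\partial\Omega_j$ at the same point $z$ with the same normal. All the $\delta_l$ are positive on the part of the geodesic after $z$, because $\delta_l(x)\ge u(x)=d(z,x)$. Thus $z\in\overline\Omega$, and (H3) gives $i=j$ and $y=y'$.

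Finally, set $S=\zeta S_0+(1-\zeta)(1+\max_{\overline\Omega}u)$, where the cutoff $\zeta$ equals $1$ near $\mathcal M$ and is supported where $S_0$ is smooth. Over $\overline\Omega$ this changes neither the minimum nor the minimizers. By compactness, (2.5) holds when $O$ and $\kappa$ are small enough. $\square$

Fix an open set $O'$ with $\overline\Omega\subset O'\Subset O$. The function $u$ is Lipschitz and semiconcave. By (2.5), $S(x,\cdot)$ has a unique minimizer at every $x\in O$ where $u$ is differentiable.

Let $Q(x,y)$ be the Riemannian Hessian of $S(x,\cdot)$, viewed as a form or as an endomorphism, and let $\lambda(x,y)$ be its least eigenvalue. Set

$$Q_3(z)=\frac{d^3}{ds^3}\Big|_{s=0}S(x,\exp_ysz),\qquad b(x,y)=\nabla_pH(x,\nabla_xS(x,y)).$$

On $W$, convexity gives $b\cdot\nabla_xS\ge-H(x,0)$, so $|b|\ge c$. Differentiate $H(x,\nabla_xS)=0$ once and twice along a geodesic of $Y$. By (H1) and (2.5), we obtain on $W$

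$$b\cdot\nabla_x(\nabla_yS)=0,\qquad b\cdot\nabla_xQ(\xi,\xi)=-D_p^2H(\partial_\xi\nabla_xS,\partial_\xi\nabla_xS)\le-c|\xi|^2. \tag{2.6}$$

**2.2. Branches near conjugate points.** The first part of the next lemma consists of classical inequalities for nonnegative $C^4$ functions, of the kind used in [14].

**Lemma 2.2.** *1) Let $\xi\in T_yY$ be a unit vector and $\mu=G^{1/4}+|Q(\xi,\xi)|^{1/2}$. Then*

$$|\nabla_yS|\le CG^{1/2},\qquad\lambda\ge-CG^{1/2},\qquad|\partial_\xi S|\le C\mu^3,\qquad|Q_3(\xi)|\le C\mu .$$

*2) If $y\neq y'$ are critical points of $S(x,\cdot)$ and $Q(x,y')\ge0$, then $\lambda(x,y)\le C\,d_Y(y,y')^2$.*

*Proof.* 1) The function $F(s)=S(x,\exp_ys\xi)-u(x)$ is nonnegative on $\mathbb R$ and has bounded derivatives. Its first-order Taylor expansion gives $|F'(0)|\le CG^{1/2}$. Its third-order expansion at $\pm s$ gives

$$\left|sF'(0)+\tfrac16s^3F'''(0)\right|\le G+\tfrac12s^2F''(0)+Cs^4 .$$

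The choice $s=G^{1/4}$ bounds $F''(0)$ from below. The choices $s=\mu$ and $s=2\mu$ give the last two inequalities. If $G$ or $\mu$ vanishes, let $s\to0$ instead.

2) We may assume that $y,y'$ lie in the same component. Let $F$ be the restriction of $S(x,\cdot)$ to a unit speed geodesic of length $\delta=d_Y(y,y')$ joining them. The trapezoidal rule gives

$$0=\int_0^\delta F''\ge\tfrac\delta2\big(F''(0)+F''(\delta)\big)-C\delta^3\ge\tfrac\delta2\lambda(x,y)-C\delta^3.\qquad\square$$

We call $(x,y)$ a *branch point* if $\nabla_yS(x,y)=0$ and $Q(x,y)>0$. At such a point we set

$$t=\frac1{\operatorname{tr}Q^{-1}}\in\Big[\frac\lambda n,\lambda\Big],\qquad\Theta=1+\sup\big\{t^{-2}|Q_3(z)|:\ Q(z,z)\le t^2\big\}. \tag{2.7}$$

The critical point $y$ continues to a smooth function $y(\cdot)$ near $x$. This makes $t$ and the *branch* $U=S(\cdot,y(\cdot))$ smooth functions near $x$, with $\nabla U=\nabla_xS$.

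**Lemma 2.3.** *There is an integer $M$ such that, at every branch point and for $j=1,2,3$,*

$$\Theta\le C(1+G^{1/4}t^{-1/2}),\quad|D^2U|\le Ct^{-1},\quad|D^3U|\le C\Theta^Mt^{-5/2},\quad|D^jt|\le C\Theta^Mt^{1-3j/2}.$$

*If the branch point lies in $W$, then $-C\le b\cdot\nabla t\le-c$.*

*Proof.* If $Q(z,z)\le t^2$, then $|z|\le t^{1/2}$. Lemma 2.2 gives $|Q_3(z)|\le C(G^{1/4}|z|^3+t|z|^2)$, which proves the first bound. The second follows from $D^2U=S_{xx}-S_{xy}Q^{-1}S_{yx}$.

For the other two, let $t_0,Q_0$ be the values of $t,Q$ at $(x,y)$, and set

$$F(X,\zeta)=t_0^{-2}\Big[S\big(x+t_0^{3/2}X,\exp_y(t_0Q_0^{-1/2}\zeta)\big)-S\big(x+t_0^{3/2}X,y\big)\Big].$$

Then $F(X,0)=0$, and at the origin $D_\zeta F=0$, $D_\zeta^2F=I$ and $|D^3_\zeta F|\le\Theta$. Every remaining derivative $D_X^iD_\zeta^jF$ with $j\ge1$ has $3i+j\ge4$. Since $\|t_0Q_0^{-1/2}\|\le t_0^{1/2}$, it is $O(t_0^{(3i+j-4)/2})=O(1)$.

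Let $\zeta(X)$ be the critical point of $F(X,\cdot)$ near $0$. By implicit differentiation, the derivatives of order at most three at $X=0$ of $\zeta(X)$, of $F(X,\zeta(X))$ and of $D_\zeta^2F(X,\zeta(X))^{-1}$ are bounded by a fixed polynomial in $\Theta$. Moreover,

$$U(x+t_0^{3/2}X)=S(x+t_0^{3/2}X,y)+t_0^2F(X,\zeta(X)),\qquad\frac{t_0}{t(x+t_0^{3/2}X)}=\operatorname{tr}\big(\mathfrak g\,R\,(D_\zeta^2F)^{-1}R\big).$$

Here $R=t_0^{1/2}Q_0^{-1/2}$ has norm at most $1$, and $\mathfrak g$ is the matrix of the metric in normal coordinates at the point $t_0Q_0^{-1/2}\zeta(X)$. The last expression equals $1$ at $X=0$. Scaling back gives the bounds on $D^3U$ and $D^jt$.

In $W$, the first identity in (2.6) gives $Dy(x)b=0$. Hence $b\cdot\nabla t=t^2\operatorname{tr}(Q^{-2}\,b\cdot\nabla_xQ)$. We conclude by (2.6), since $1/n\le t^2\operatorname{tr}Q^{-2}\le1$. $\square$

**2.3. Integral estimates.** In the next lemma, the sums run over those $y$ for which $(x,y)$ is a branch point satisfying the indicated condition.

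**Lemma 2.4.** *For $0<\varepsilon<1$,*

$$\int_{O'}\sum_{G=0}t^{-7/4}\,dx\le C,\qquad\int_{O'}\sum_{0<G\le\kappa/2}e^{-G/\varepsilon}\,dx\le C\varepsilon, \tag{2.8}$$

*and, for every $y\in Y$,*

$$\int_{O'}\exp\Big(-\frac{\lambda(x,y)}{\sqrt\varepsilon}-\frac{G(x,y)}\varepsilon\Big)dx\le C\varepsilon^{n/2+3/4}. \tag{2.9}$$

*Proof.* By (2.5) and (2.6), at points of $W$ the map $D_x\nabla_yS:\mathbb R^N\to T_yY$ has kernel $\mathbb Rb$, and its $n$ singular values are at least $c$. Fix $y$ and apply the implicit function theorem on balls of a fixed radius. The set $\{x\in O':\nabla_yS=0,\ G\le\kappa/2\}$ is then covered by at most $C$ arcs $x(s)$ of bounded length, with $\dot x=b(x,y)$ and $(x(s),y)\in W$.

Apply the coarea formula to the two projections of the manifold $\{\nabla_yS=0\}\cap W$. For $F\ge0$ supported on branch points with $G\le\kappa/2$, it gives

$$\int_{O'}\sum_yF\,dx\le C\int_Y\sum_{\text{arcs}}\int F\det Q\,ds\,dy\le C\int_Y\sum_{\text{arcs}}\int F\lambda\,ds\,dy.$$

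Along an arc, $\lambda$ is Lipschitz and $\dot\lambda\le-c$ by (2.6). Hence $\int_{\{\lambda>0\}}\lambda^{-3/4}ds\le C$, which proves the first estimate.

The function $G(x(s),y)$ is also Lipschitz. At a point $s$ of differentiability, let $y'$ minimize $S(x(s),\cdot)$, and put $p=\nabla_xS(x(s),y)$ and $p'=\nabla_xS(x(s),y')$. Since $S(\cdot,y')$ touches $u$ from above and $H(x,p)=H(x,p')=0$,

$$\dot G=b\cdot(p-p')\ge\theta|p-p'|^2\ge c\,d_Y(y,y')^2.$$

So $G$ is nondecreasing. Where $G>0$ we have $y\ne y'$, and Lemma 2.2 gives $\lambda\le C\dot G$. The second estimate follows from $\int\dot Ge^{-G/\varepsilon}ds\le\varepsilon$.

For (2.9), fix $y$. We claim that

$$|E_\mu|\le C\mu^{2n+3},\qquad E_\mu=\{x\in O':G\le\mu^4,\ |\lambda|\le\mu^2\}. \tag{2.10}$$

It is enough to treat small $\mu$ and to estimate $E_\mu\cap B(x_0,r_1)$, where $x_0\in E_\mu$ and $r_1$ is small and fixed. For $x$ in this set, write $x-x_0=sb_0+\zeta$ with $b_0=b(x_0,y)$ and $\zeta\perp b_0$. Since $|\nabla_yS|\le C\mu^2$ on $E_\mu$, Taylor's formula gives

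$$|\zeta|\le C\mu^2+C|x-x_0|^2.$$

Next, $Q(x,y)=Q(x_0,y)+s\,b_0\cdot\nabla_xQ(x_0,y)+O(|\zeta|+|x-x_0|^2)$. By (2.6), the middle term moves the least eigenvalue by at least $c|s|$. Hence $|s|\le C\mu^2+C|x-x_0|^2$ as well. For small $r_1$ we conclude that $|x-x_0|\le C\mu^2$.

Let $\xi$ be a unit eigenvector for $\lambda(x_0,y)$. Then $|Q(x,y)(\xi,\xi)|\le C\mu^2$, so Lemma 2.2 gives $|\partial_\xi S|\le C\mu^3$ at both $x$ and $x_0$. Therefore

$$|\partial_\xi\nabla_xS(x_0,y)\cdot(x-x_0)|\le C\mu^3.$$

Thus $x$ lies in a ball of radius $C\mu^2$ and, by (2.5), in a slab of width $C\mu^3$. This proves (2.10).

Put $\nu=|\lambda|/\sqrt\varepsilon+G/\varepsilon$. Since $\lambda\ge-CG^{1/2}$, the integrand in (2.9) is at most $Ce^{-\nu/2}$. For each integer $j\ge1$, the set $\{\nu\le j\}$ lies in $E_\mu$ with $\mu^4=j^2\varepsilon$. Summing over $j$ gives (2.9). $\square$

## 3. SMOOTH SUBSOLUTIONS AND THIRD DERIVATIVES

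**3.1. Generalities.** This section is devoted to the following result.

**Theorem 3.5.** *Assume (H1)–(H3). There is $c_0>0$ such that, for all small $\varepsilon>0$, some $v\in C^\infty(O')$ satisfies*

$$v\le u,\qquad\int_{O'}(u-v)\,dx\le C\varepsilon^2,\qquad H(x,\nabla v)+c_0\varepsilon^2|D^3v|\le\varepsilon^2\ \text{ in }O'. \tag{3.11}$$

Let $L=1+\sup|\nabla_xS|$. We define the *defect* of a smooth function $w$ by

$$\mathcal D(w)=H(x,\nabla w)+\mathcal R(w),\qquad\mathcal R(w)=\varepsilon^2|D^3w|+\varepsilon^2|D^2w|^2+32(|\nabla w|-L)_+^3 .$$

The next lemma says that the gain in Jensen's inequality absorbs the third derivatives created by a soft minimum.

**Lemma 3.6.** *Let $v=-\varepsilon\log\int e^{-w_\alpha/\varepsilon}d\pi(\alpha)$, where $\pi\neq0$ is a finite positive measure and the $w_\alpha$ are uniformly bounded in $C^4$ near $x$. Let $\mathbb E$ be the expectation for the probability measure proportional to $e^{-w_\alpha(x)/\varepsilon}d\pi$. Then, with $c_0=\min\{1,\theta/(8L+3)\}$,*

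$$H(x,\nabla v)+c_0\varepsilon^2|D^3v|\le\mathbb E\,\mathcal D(w_\alpha)\quad\text{at }x.$$

*Proof.* We have $\nabla v=\mathbb E\nabla w$. With $V=\mathbb E|\nabla w-\nabla v|^2$, (H1) gives

$$H(x,\nabla v)\le\mathbb EH(x,\nabla w)-\theta V.$$

Denote by primes the derivatives in a unit direction. A direct computation gives

$$\varepsilon^2v'''=\varepsilon^2\mathbb Ew'''-3\varepsilon\operatorname{Cov}(w'',w')+\mathbb E(w'-v')^3 .$$

The middle term is at most $\varepsilon^2\mathbb E|D^2w|^2+3V$ in absolute value. For the last term, split $\nabla w$ into its projection on the ball of radius $L$ and a remainder. The projection has variance at most $V$, so

$$\mathbb E|\nabla w-\nabla v|^3\le8LV+32\,\mathbb E(|\nabla w|-L)_+^3.$$

Thus $\varepsilon^2|D^3v|\le(8L+3)V+\mathbb E\mathcal R(w)$, and the claim follows. $\square$

**3.2. Construction of the subsolution.** Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$, $\chi>0$ on $(1,\infty)$ and $\chi=1$ on $[2,\infty)$. For constants $A,B\ge1$ to be chosen, set

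$$\begin{aligned}P_0(x)&=\varepsilon^{1/4-n/2}\int_Y\operatorname{tr}\big(e^{-Q/\sqrt\varepsilon}\big)\,e^{-S/\varepsilon}\,dy,\\ P_1(x)&=\sum_{y:\ (x,y)\text{ branch point}}\chi(t/\sqrt\varepsilon)^4\,e^{A\varepsilon t^{-7/4}}\,e^{-S/\varepsilon},\\ v&=-\varepsilon\log P,\qquad P=P_1+BP_0.\end{aligned} \tag{3.12}$$

By Lemma 2.2, the branch points over $x$ with $t\ge\sqrt\varepsilon$ are $c\varepsilon^{1/4}$-separated. In particular there are at most $C\varepsilon^{-n/4}$ of them. Branch points with $t\ge\sqrt\varepsilon$ form a closed set, so $P_1$ is locally a finite sum of smooth functions.

We first show that $P_0$ dominates the terms that are being switched off.

**Lemma 3.7.** *Let $\varepsilon$ be small, and let $y$ be a critical point of $S(x,\cdot)$ with $0\le\lambda\le2n\sqrt\varepsilon$. The ball of centre $y$ and radius $\varepsilon^{1/4}$ contributes at least $c\,e^{-S(x,y)/\varepsilon}$ to $P_0(x)$. If $(x,y)$ is a branch point with $\sqrt\varepsilon\le t\le2\sqrt\varepsilon$, it contributes at least $c\,e^{c\Theta}e^{-S(x,y)/\varepsilon}$.*

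*Proof.* Let $F(z)=S(x,\exp_yz)$, and set

$$E=\{z:Q(z,z)+\sqrt\varepsilon|z|^2\le\varepsilon\},\quad\beta=\varepsilon^{-1}\sup_E|Q_3|,\quad E'=\{z\in E:Q_3(z)\le-\beta\varepsilon/2\}.$$

The semi-axes of $E$ lie between $c\varepsilon^{1/2}$ and $\varepsilon^{1/4}$, and the longest is at least $c\varepsilon^{1/4}$. A cubic form on the unit ball with supremum norm $1$ attains the value $-1$ and has Lipschitz constant at most $C$. After a linear change of variables, this shows that $|E'|\ge c|E|\ge c\varepsilon^{n/2-1/4}$. By Taylor's formula,

$$F(z)\le F(0)+(C-\beta/12)\varepsilon\quad\text{on }E'.$$

We claim that $\lambda(x,\exp_yz)\le C\sqrt\varepsilon$ on $E'$. Along the geodesic $s\mapsto\exp_ysz$,

$$\frac{d^2}{ds^2}\Big|_{s=1}F(sz)=Q(z,z)+Q_3(z)+O(|z|^4)\le(C_0-\beta/2)\varepsilon .$$

If $\beta>2C_0$, this gives $\lambda(x,\exp_yz)<0$.

If $\beta\le2C_0$, let $\xi$ be a unit eigenvector for $\lambda(x,y)$. Both $z$ and $c\varepsilon^{1/4}\xi$ belong to $E$, so polarization gives $|D^3F(0)(z,\xi,\xi)|\le C\sqrt\varepsilon$. Hence $D^2F(z)(\xi,\xi)\le C\sqrt\varepsilon$. The Christoffel symbols and $\nabla F(z)$ are both $O(|z|)$, so the Riemannian Hessian differs from $D^2F(z)$ by $O(\sqrt\varepsilon)$. This proves the claim.

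Consequently $\operatorname{tr}e^{-Q/\sqrt\varepsilon}\ge c$ on $\exp_yE'$, and this set contributes at least $c\,e^{\beta/12}e^{-S(x,y)/\varepsilon}$ to $P_0(x)$. If $\sqrt\varepsilon\le t\le2\sqrt\varepsilon$, then $\{Q(z,z)\le t^2\}\subset\sqrt8\,E$, so that $\Theta\le1+8^{3/2}\beta$. $\square$

*Proof of Theorem 3.5.* We choose $A$ and $B$ first and then take $\varepsilon$ small, in particular so that $A\varepsilon^{1/8}\le1$. In Steps 1–4 the constants $c,C$ do not depend on $A$ or $B$.

*Step 1: $v\le u$.* Let $y$ minimize $S(x,\cdot)$. If $\lambda(x,y)\ge2n\sqrt\varepsilon$, then $t\ge2\sqrt\varepsilon$ and $P_1\ge e^{-u/\varepsilon}$. Otherwise Lemma 3.7 gives $BP_0\ge e^{-u/\varepsilon}$ for large $B$. In both cases $P\ge e^{-u/\varepsilon}$.

We now fix $x\in O'$ and apply Lemma 3.6 to (3.12). Terms of $P_1$ with $t(x)\le\sqrt\varepsilon$ vanish to infinite order at $x$ and can be omitted. We estimate the contribution of the other terms to $P\,\mathbb E\mathcal D$.

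*Step 2: the terms of $P_0$.* They correspond to $w=S(\cdot,y)+\psi$, where $\psi=-\varepsilon\log\operatorname{tr}e^{-Q/\sqrt\varepsilon}$. Duhamel's formula gives $|D_x^j\operatorname{tr}e^{-Q/\sqrt\varepsilon}|\le C\varepsilon^{-j/2}e^{-\lambda/\sqrt\varepsilon}$. Hence $|D^j\psi|\le C\varepsilon^{1-j/2}$ for $j=1,2,3$. On $W$, (2.6) yields

$$b\cdot\nabla\psi=\sqrt\varepsilon\,\frac{\operatorname{tr}(e^{-Q/\sqrt\varepsilon}\,b\cdot\nabla_xQ)}{\operatorname{tr}e^{-Q/\sqrt\varepsilon}}\le-c\sqrt\varepsilon .$$

Here and below we use that, on $W$,

$$H(x,\nabla_xS+q)\le b\cdot q+C|q|^2\quad\text{for all }q\in\mathbb R^N.$$

It follows that $\mathcal D(w)\le-c_1\sqrt\varepsilon$ on $W$, with $c_1>0$. Outside $W$ we have $\mathcal D(w)\le C$ and $e^{(u-w)/\varepsilon}\le ne^{C/\sqrt\varepsilon-\kappa/\varepsilon}$. The total contribution of $BP_0$ is therefore at most

$$-c_1\sqrt\varepsilon\,BP_0+\varepsilon^3e^{-u/\varepsilon}. \tag{3.13}$$

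*Step 3: the terms of $P_1$.* Writing $\chi$ for $\chi(t/\sqrt\varepsilon)$, they correspond to

$$w=U+\psi,\qquad\psi=-A\varepsilon^2t^{-7/4}-4\varepsilon\log\chi .$$

They satisfy $e^{-w/\varepsilon}\le3\chi^4e^{-S/\varepsilon}$. Lemma 2.3 gives $|D^jw|\le\varepsilon^{-C}\chi^{-j}$, hence $\chi^4\mathcal D(w)\le\varepsilon^{-C}$. So the terms with $G>\varepsilon|\log\varepsilon|^2$ contribute at most $\varepsilon^3e^{-u/\varepsilon}$ in total.

The remaining branch points lie in $W$ and have $\Theta\le C(1+\varepsilon^{1/4}|\log\varepsilon|^{1/2}t^{-1/2})$. Considering $t\ge\varepsilon^{1/4}$ and $t\le\varepsilon^{1/4}$ separately, we get

$$\Theta\le C|\log\varepsilon|^{1/2},\qquad\Theta^M\le Ct^{-1/4}.$$

By Lemma 2.3,

$$\varepsilon^2|D^3U|+\varepsilon^2|D^2U|^2\le C\varepsilon^2t^{-11/4}. \tag{3.14}$$

Put $\omega=A\varepsilon^2t^{-15/4}$, so that $\omega\le A\varepsilon^{1/8}\le1$.

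Suppose first that $t\ge2\sqrt\varepsilon$. Then $\log\chi$ vanishes to infinite order at $x$, and Lemma 2.3 gives

$$b\cdot\nabla\psi\le-c\,\omega t,\qquad|D^j\psi|\le C\Theta^{jM}\omega\,t^{2-3j/2}.$$

Thus $|\nabla w|\le L$, and

$$|\nabla\psi|^2+\varepsilon^2|D^2\psi|^2+\varepsilon^2|D^3\psi|\le C\Theta^{4M}(\omega+\varepsilon^{1/4})\,\omega t.$$

The factor in front of $\omega t$ tends to zero with $\varepsilon$. Since $\omega t=A\varepsilon^2t^{-11/4}$, (3.14) gives $\mathcal D(w)\le(C-cA)\varepsilon^2t^{-11/4}$. We fix $A$ so large that this is negative.

Suppose next that $\sqrt\varepsilon<t<2\sqrt\varepsilon$. Now Lemma 2.3 gives

$$b\cdot\nabla\psi\le C\sqrt\varepsilon\,\chi^{-1},\qquad|D^j\psi|\le C\Theta^{jM}\varepsilon^{1-3j/4}\chi^{-j}.$$

With (3.14), this implies $\chi^4\mathcal D(w)\le C\Theta^{4M}\sqrt\varepsilon$. These branch points are $c\varepsilon^{1/4}$-separated, so the balls in Lemma 3.7 have bounded overlap. Their total contribution is at most

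$$C\sqrt\varepsilon\sum\Theta^{4M}e^{-S/\varepsilon}\le C\sqrt\varepsilon\,P_0. \tag{3.15}$$

*Step 4: the differential inequality.* Fix $B$ so large that Step 1 applies and the first term of (3.13) absorbs (3.15). Then $\mathbb E\mathcal D\le2\varepsilon^3e^{-u/\varepsilon}/P\le\varepsilon^2$. Lemma 3.6 gives the last inequality in (3.11).

*Step 5: the $L^1$ estimate.* We have $u-v=\varepsilon\log(Pe^{u/\varepsilon})\le\varepsilon(Pe^{u/\varepsilon}-1)$. For almost every $x$, at most one branch point has $G=0$. Hence

$$Pe^{u/\varepsilon}-1\le2A\varepsilon\sum_{G=0}t^{-7/4}+3\sum_{0<G\le\kappa/2}e^{-G/\varepsilon}+C\varepsilon^{-n/4}e^{-\kappa/(2\varepsilon)}+BP_0e^{u/\varepsilon}.$$

By (2.8), the first three terms have integral $O(\varepsilon)$ over $O'$. By (2.9), the integral of the last term is at most $C\varepsilon^{1/4-n/2}\varepsilon^{n/2+3/4}=C\varepsilon$. $\square$

## 4. THE ERROR ESTIMATES

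**4.1. Formulation and convergence of the discrete problem.** Let $\mathcal T_h$ be a conforming, shape-regular mesh of simplices that cover $\overline\Omega$. Each simplex meets $\Omega$ and has diameter at most $h$. The mesh need not be quasi-uniform or fitted to $\partial\Omega$. The space $X_h$ consists of the restrictions to $\overline\Omega$ of continuous piecewise polynomials of degree at most $k$.

**Theorem 4.8.** *Assume (H1)–(H3) and let $k\ge2$. There are $h_0,C>0$, depending only on $H$, $g$, $\Omega$ and the shape regularity, such that for $h\le h_0$ problem (1.2) has a solution. Every solution $u_h$ satisfies $u_h\le u$ and*

$$\|u-u_h\|_{L^1(\Omega)}\le Ch^2,\qquad\|\nabla u-\nabla u_h\|_{L^2(\Omega)}\le Ch^{1/2}.$$

The proof rests on an approximation result and a stability result.

**Proposition 4.9.** *Under these assumptions, for small $h$ there is $v_h\in\mathcal K_h$ with $\int_\Omega(u-v_h)\,dx\le Ch^2$.*

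*Proof.* Let $K\ge1$ be a constant to be chosen, and let $v$ be given by Theorem 3.5 with $\varepsilon=Kh$. Until $K$ is fixed, constants that depend on it are written $C_K$. By (3.11) and (H1), $|\nabla v|\le C$ and $|D^3v|\le C\varepsilon^{-2}$.

*Step 1: averaging.* Fix $r_0>0$ with $3r_0<\operatorname{dist}(\overline\Omega,\partial O')$, and let $\Omega'$ be the $r_0$-neighbourhood of $\Omega$. Let $\eta$ be the probability density proportional to $e^{-|z|/h}\mathbf 1_{\{|z|<r_0\}}$. It is even, and $\int|z|^2\eta\le Ch^2$. Set

$$w=v*\eta,\qquad m=1+|D^3v|*\eta .$$

Then $|D^3w|\le m\le Ch^{-2}$. For $|x-x'|\le h$ we have $\eta(x'-z)\le e\,\eta(x-z)+Ch^{-N}e^{-r_0/h}$. Hence, for small $h$,

$$m(x')\le3m(x)\quad\text{if }x,x'\in\Omega'\text{ and }|x-x'|\le h. \tag{4.16}$$

For $\bar p$ in a bounded set and every $p$, (H1) and Young's inequality give

$$H(x-z,p)\ge H(x,\bar p)-\nabla_xH(x,\bar p)\cdot z+\nabla_pH(x,\bar p)\cdot(p-\bar p)-C|z|^2. \tag{4.17}$$

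Take $p=\nabla v(x-z)$ and $\bar p=\nabla w(x)$, and integrate against $\eta$. By (3.11),

$$H(x,\nabla w)\le C_Kh^2-c_0K^2h^2m\quad\text{in }\Omega'. \tag{4.18}$$

*Step 2: the gap between $u$ and $w$.* By semiconcavity, $w\le u*\eta\le u+Ch^2$ in $\Omega'$. Let $x\in\overline\Omega$, let $y$ minimize $S(x,\cdot)$, and solve $\dot\gamma=b(\gamma,y)$ with $\gamma(0)=x$. For $-ch\le s\le0$ we have $|\gamma(s)-x|\le h$ and $(\gamma(s),y)\in W$. By convexity, (4.16) and (4.18),

$$\frac d{ds}\big(S(\gamma,y)-w(\gamma)\big)=b\cdot(\nabla_xS-\nabla w)\ge-H(\gamma,\nabla w)\ge\tfrac13c_0K^2h^2m(x)-C_Kh^2.$$

At $s=-ch$ we have $S-w\ge u-w\ge-Ch^2$. Therefore

$$u-w\ge cK^2h^3m-C_Kh^2\quad\text{on }\overline\Omega. \tag{4.19}$$

To bound the gap from above, put $D_z(x)=v(x)-v(x-z)$. Since $\eta$ is even,

$$2\int_\Omega(v-w)=\int\eta(z)\Big(\int_\Omega D_z-\int_{\Omega+z}D_z\Big)dz\le C\int\eta(z)\,|z|\,|\Omega\triangle(\Omega+z)|\,dz\le Ch^2.$$

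With (3.11), this gives $\int_\Omega(u-w)\le C_Kh^2$.

*Step 3: interpolation.* Let $I_h$ be quadratic Lagrange interpolation. The standard local estimates [8] and (4.16) give, on $\overline\Omega$,

$$|w-I_hw|+h|\nabla(w-I_hw)|\le Ch^3m,$$

with $C$ independent of $K$. In particular $|\nabla I_hw|\le C$. By (4.18) and (4.19), we can now fix $K$ so large that

$$H(x,\nabla I_hw)\le Ch^2,\qquad|w-I_hw|\le u-w+Ch^2 .$$

The second inequality gives $-Ch^2\le u-I_hw\le2(u-w)+Ch^2$ on $\overline\Omega$.

We return to the original unknown, and set

$$v_h=I_hg+(1-C_1h^2)I_hw-C_2h^2.$$

We have $\|I_hg-g\|_{W^{1,\infty}}\le Ch^2$. Convexity and (H2) therefore give $H(x,\nabla v_h)\le(C-cC_1)h^2$ for the original Hamiltonian, which is nonpositive for large $C_1$. For large $C_2$ we also have $v_h\le u$ on $\overline\Omega$. Thus $v_h\in\mathcal K_h$, and the integral bound follows from Step 2. $\square$

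The first part of the next lemma is a stationary version of the $L^1$ stability of Lin and Tadmor [21].

**Lemma 4.10.** *Let $v$ be Lipschitz on $\overline\Omega$. Then*

$$\int_\Omega(v-u)_+\le C\int_\Omega\operatorname{dist}(\nabla v,Z(x))+C\int_{\partial\Omega}(v-g)_+ . \tag{4.20}$$

*If $H(x,\nabla v)\le0$ a.e., then for all small $s>0$*

$$\|\nabla u-\nabla v\|_{L^2(\Omega)}^2\le C\big(s+s^{-1}\|u-v\|_{L^1(\Omega)}\big). \tag{4.21}$$

*Proof.* Let $u^{(s)}$ be the mollification of $u$ at scale $s$ by a smooth, even, compactly supported probability density. Since $u$ is semiconcave, $\nabla u\in BV_{\rm loc}$ (see [7]), and

$$-C/s\le D^2u^{(s)}\le C,\qquad\|\nabla u^{(s)}-\nabla u\|_{L^1(\Omega)}\le Cs,\qquad\|u^{(s)}-u\|_{L^1(\Omega)}\le Cs^2.$$

The field $b_s=\nabla_pH(x,\nabla u^{(s)})$ is bounded and satisfies $-C/s\le\operatorname{div}b_s\le C$.

Let $z=(v-u)_+$ and $a>0$. Recall that we may take $g=0$. Integration by parts gives

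$$\int_\Omega b_s\cdot\nabla(ze^{-au})\ge-C\int_{\partial\Omega}z-C\int_\Omega ze^{-au}.$$

Letting $s\to0$, we may replace $b_s$ by $b_*=\nabla_pH(x,\nabla u)$. Since $H(x,\nabla u)=0$ a.e., convexity gives $b_*\cdot\nabla u\ge c$, and $b_*\cdot(p-\nabla u)\le0$ for $p\in Z(x)$. The latter implies $b_*\cdot\nabla z\le C\operatorname{dist}(\nabla v,Z(x))$. Hence

$$(ca-C)\int_\Omega ze^{-au}\le C\int_\Omega\operatorname{dist}(\nabla v,Z(x))+C\int_{\partial\Omega}z.$$

A large fixed $a$ gives (4.20).

If $H(x,\nabla v)\le0$, then $|\nabla v|\le C$ and, by (H1),

$$\theta|\nabla v-\nabla u^{(s)}|^2\le-H(x,\nabla u^{(s)})+b_s\cdot\nabla(u^{(s)}-v).$$

Multiply by $\min\{1,\operatorname{dist}(x,\partial\Omega)/s\}$ and integrate. The first term on the right gives $O(s)$, because $H(x,\nabla u)=0$. After an integration by parts, the second gives at most $Cs^{-1}\|u^{(s)}-v\|_{L^1}$. The boundary layer has measure $O(s)$, and $\|\nabla u^{(s)}-\nabla u\|_{L^2}^2\le Cs$. This proves (4.21). $\square$

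*Proof of Theorem 4.8.* The elements of $\mathcal K_h$ are uniformly Lipschitz and lie below $u$. Hence $\{v\in\mathcal K_h:\int v\ge\int v_h\}$ is compact and nonempty, and a maximizer exists. Any maximizer satisfies

$$\|u-u_h\|_{L^1}=\int_\Omega(u-u_h)\le\int_\Omega(u-v_h)\le Ch^2.$$

The gradient estimate is (4.21) with $s=h$. $\square$

**Remark 4.11.** Let $k=2$, let the mesh fit $\Omega$, and impose the gradient constraint only at the vertices of each simplex. Since $\nabla v$ is affine on a simplex, averaging (4.17) with barycentric weights gives $H(x,\nabla v)\le Ch^2$. By (H2), $\operatorname{dist}(\nabla v,Z(x))\le Ch^2$, so (4.20) gives $\int(v-u)_+\le Ch^2$. As $v_h$ is still admissible, the $L^1$ estimate also holds for this variant.

**4.2. Convergence of ALG2.** Let $\mathcal Y=L^2(\Omega)^N\times L^2(\partial\Omega)$ and $\Lambda v=(\nabla v,v|_{\partial\Omega})$. Let $\mathcal C_h$ be a closed convex set with

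$$\Lambda\mathcal K_h\subset\mathcal C_h\subset\{(p,\gamma)\in\mathcal Y:\ p\in Z(x)\text{ and }\gamma\le g\text{ a.e.}\}.$$

One may take the set on the right, for which the projection is pointwise, or its intersection with a finite-dimensional space containing $\Lambda X_h$. Given $r>0$ and $q_0=\phi_0=0$, the iteration is

$$\begin{aligned}u_{i+1}&=\arg\min_{v\in X_h}\Big\{-\int_\Omega v+\langle\phi_i,\Lambda v\rangle+\frac r2\|\Lambda v-q_i\|^2\Big\},\\ q_{i+1}&=\operatorname{Proj}_{\mathcal C_h}(\Lambda u_{i+1}+\phi_i/r),\\ \phi_{i+1}&=\phi_i+r(\Lambda u_{i+1}-q_{i+1}).\end{aligned}$$

This is the algorithm of [11], with the boundary condition included in the splitting. The first step is a Poisson problem with a Robin condition.

**Theorem 4.12.** *Under the assumptions of Theorem 4.8, for $h\le h_0$ the averages $\bar u_\ell=\frac1\ell\sum_{i=1}^\ell u_i$ satisfy*

$$\|u-\bar u_\ell\|_{L^1(\Omega)}\le C\Big(h^2+\frac{r+r^{-1}}\ell\Big),$$

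*with $C$ independent of $h$, $r$ and $\ell$.*

*Proof.* We begin with the usual ergodic argument (cf. [17]). Put $q=\Lambda v_h$, $\delta q=q_{i+1}-q_i$ and $\delta\phi=\phi_{i+1}-\phi_i$. The optimality conditions of the first two steps give

$$\int_\Omega v=\langle\phi_{i+1}+r\,\delta q,\Lambda v\rangle\quad(v\in X_h),\qquad\langle\phi_{i+1},q-q_{i+1}\rangle\le0 .$$

For $\psi\in\mathcal Y$, set $e_i=\frac r2\|q-q_i\|^2+\frac1{2r}\|\psi-\phi_i\|^2$. Then

$$\begin{aligned}\int_\Omega(v_h-u_{i+1})+\langle\psi,\Lambda u_{i+1}-q_{i+1}\rangle&\le r\langle\delta q,q-q_{i+1}\rangle+\tfrac1r\langle\delta\phi,\psi-\phi_{i+1}\rangle-\langle\delta q,\delta\phi\rangle\\&=e_i-e_{i+1}-\tfrac1{2r}\|r\,\delta q+\delta\phi\|^2 .\end{aligned}$$

Let $\bar q_\ell\in\mathcal C_h$ be the average of $q_1,\dots,q_\ell$. Sum over $i$, maximize over $\|\psi\|\le R$, and use Proposition 4.9. This gives

$$\int_\Omega(u-\bar u_\ell)+R\|\Lambda\bar u_\ell-\bar q_\ell\|\le Ch^2+\frac{Cr+R^2/r}{2\ell}.$$

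By (4.20), $\int(\bar u_\ell-u)_+\le C_*\|\Lambda\bar u_\ell-\bar q_\ell\|$. For $R=2C_*$, the left-hand side above is therefore at least $\|u-\bar u_\ell\|_{L^1}$. $\square$

## 5. EXAMPLES AND LIMITATIONS

**5.1. Optimality of the orders.**

**Proposition 5.13.** *Let $\Omega=(0,1)\times(0,3)^{N-1}$, $H=|p|^2-1$ and $g=0$. There are uniform meshes with $h\to0$ such that, for each $k$, all $v\in X_h$ satisfy $\|u-v\|_{L^1}\ge c_kh^2$ and $\|\nabla u-\nabla v\|_{L^2}\ge c_kh^{1/2}$, with $c_k>0$.*

*Proof.* Divide $\Omega$ into cubes of side $1/J$, with $J$ odd, and divide each cube into the $N!$ standard simplices containing its main diagonal. On $(0,1)\times(1,2)^{N-1}$ we have $u=\frac12-|x_1-\frac12|$. In this region the kink passes through the interior of every simplex of $J^{N-1}$ cubes.

On such a simplex $u$ is not a polynomial. By scaling, its $L^1$ distance to the polynomials of degree $k$ is at least $c_kJ^{-N-1}$, and the squared $L^2$ distance between the gradients is at least $c_kJ^{-N}$. Summing over these simplices proves the claim. $\square$

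The restriction $k\ge2$ is also needed. On the same meshes, take $|\nabla u|=f=1+x_1$, so that $u=\int_0^{x_1}f$ on $(0,\frac14)\times(1,2)^{N-1}$. A piecewise affine $v\in\mathcal K_h$ has $|\nabla v|\le\min_Tf$ on each simplex $T$. Integrating in $x_1$ gives $\|u-v\|_{L^1}\ge ch$.

**5.2. Degenerate Eikonal equation.** We now drop (H1)–(H3). Let $\Omega$ be a bounded Lipschitz domain, $g=0$ and $H=|p|-f(x)$, with $f\in C(\mathbb R^N)$ and $f\ge0$. For $\delta\ge0$, let $u^\delta$ be the maximal subsolution of $|\nabla v|\le(f-\delta)_+$ with $v\le0$ on $\partial\Omega$. It vanishes on $\partial\Omega$, and we extend it by zero. Put

$$u=u^0,\qquad u^-=\sup_{\delta>0}u^\delta .$$

The usual regularization [6] raises $f$ and converges to $u$. Problem (1.2) instead behaves like a regularization that lowers $f$. The argument uses the link between Sard's theorem and the Aubry set, for which see [13].

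**Proposition 5.14.** *Let $k\ge1$, and let $u_h$ solve (1.2) on shape-regular meshes.*

*1) $u_h\to u^-$ uniformly as $h\to0$.*

*2) If $N=2$ and $f$ is locally Lipschitz, then $u^-=u$.*

*3) There are a planar annulus $\Omega$ and a continuous $f\ge0$ for which $u^-\ne u$.*

*Proof.* Let $\mathcal A=\{f=0\}\cap\overline\Omega$. We first show that a subsolution $v$ with $v\le0$ on $\partial\Omega$ and $|v(\mathcal A)|=0$ satisfies $v\le u^-$.

Given $0<\eta<1$, take an open set $V\supset v(\mathcal A)$ with $|V|<\eta$, and let $\vartheta(s)=\int_0^s\mathbf 1_{\mathbb R\setminus V}$. The function $\vartheta\circ v$ is locally constant on $v^{-1}(V)$, and $f\ge a$ on the rest of $\overline\Omega$ for some $a>0$. So $(1-\eta)\,\vartheta\circ v$ is a subsolution for $(f-\eta a)_+$. It follows that $(1-\eta)(v-\eta)\le u^-$, and we let $\eta\to0$.

1) If $v\in\mathcal K_h$, each point of $\mathcal A$ is a critical point of one of the polynomial pieces of $v$. By Sard's theorem $|v(\mathcal A)|=0$, so $u_h\le u^-$.

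Conversely, a fine mollification $w$ of $u^{3\delta}$ satisfies $|\nabla w|\le(f-2\delta)_+$ and $|w-u^{3\delta}|\le\delta$. Let $w_h$ be its piecewise affine interpolant. For small $h$, on each simplex either $f\le2\delta$ or $f\ge\delta$. In the first case $w_h$ is constant there, and in the second $|\nabla w_h|\le|\nabla w|+\delta\le f$. Also $|w_h-w|\le\delta$. Thus $w_h-2\delta\in\mathcal K_h$, and

$$\int_\Omega u_h\ge\int_\Omega u^{3\delta}-4\delta|\Omega|.$$

Hence $u_h\to u^-$ in $L^1$. The convergence is uniform because the $u_h$ are uniformly Lipschitz.

2) Covering $\mathcal A$ by the squares of a grid of side $s$, we get

$$|u(\mathcal A)|\le C\int_{\{\operatorname{dist}(x,\mathcal A)\le2s\}}s^{-1}\sup_{B(x,2s)}f\;dx .$$

The integrand is bounded. It tends to zero at each point of $\mathcal A$ where $f$ is differentiable, since $\nabla f=0$ there. By dominated convergence $|u(\mathcal A)|=0$, so $u\le u^-$.

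3) Whitney [25] constructed $w\in C^1(\mathbb R^2)$ and an arc $\Gamma$ from a point $x_0$ to a point $x_1$ such that $\nabla w=0$ on $\Gamma$, $w(x_0)=0$ and $w(x_1)=1$. By composing $w$ with a smooth function and multiplying by a cutoff equal to $1$ near $\Gamma$, we may assume that $w$ has compact support and vanishes near $x_0$.

Let $\Omega$ be an annulus centred at $x_0$ that contains the support of $w$, and let $f=|\nabla w|$. Then $u(x_1)\ge w(x_1)=1$. For $\delta>0$, the function $u^\delta$ is locally constant near $\Gamma$, so $u^\delta(x_1)=u^\delta(x_0)=0$. Therefore $u^-(x_1)=0$. $\square$

Part 2) covers the data of the degenerate Tests 3–5 in [11].
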